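# Nonnegative Low Rank Matrix Completion Below the Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the exact recovery of a nonnegative $t\times s$ matrix of rank $r$, $t\le s$, from random entries. Song and Ng proved that $\mathcal O(r^2s\log^2s)$ samples suffice for an inexact Riemannian gradient method, and observed numerically that nonnegativity saves samples. We prove such a saving. At fixed incoherence and for any condition number, a Riemannian method with a nonnegative re-initialization converges linearly from $m_*+\mathcal O(K^2(r^2t+r^{3/2}\sqrt{st})\log^2s)$ samples. Here $m_*$ samples suffice to determine every column, with stability constant $K$, from nonnegativity and the true column space. One can always take $m_*=\mathcal O(rs\log s)$ and $K=2$, but zero entries can make $m_*$ much smaller. A class of wide separable matrices with $k$-sparse coefficients is recovered from $\mathcal O(ks\log s)$ entries, which can be far below the $r(s+t-r)$ degrees of freedom. A class of square coherent matrices is recovered from $\mathcal O(s^{7/4}\log s)$ entries, although incoherence-based guarantees need almost all $s^2$.

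**AMS subject classifications:** 15A83, 65F55

**Key words:** Matrix completion, nonnegative matrices, tangent spaces, sampling complexity.

## 1 Introduction

Matrix completion asks for a low rank matrix $A\in\mathbb R^{t\times s}$, $t\le s$, given its entries on a random set $\Omega$ of expected size $m$. If $P_\Omega$ keeps the entries in $\Omega$ and sets the others to zero, the basic model is
$$\min\ \operatorname{rank}(X)\quad\text{subject to}\quad P_\Omega(X)=P_\Omega(A).\tag{1.1}$$

Both convex and nonconvex methods are well understood when $A$ is $\mu_0$-incoherent of rank $r$. For nuclear norm minimization, the bounds of [2–4] were recently brought down to $\mathcal O(\mu_0rs\log s)$ in [5, 6]. Riemannian gradient descent was analyzed in [7], and Cai, Lu and You [8] made its sampling complexity linear in $r$. Hariri [9, Theorem 2] reached $\mathcal O(\mu_0rs\log s)$ with a nonconvex method, for every aspect ratio and every condition number $\kappa$. This order is optimal over the class of incoherent matrices.

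Images, word counts and many other data are also nonnegative, and algorithms using this constraint appear in [1, 10, 11]. Song and Ng [1, Theorem 3.1] added a nonnegative projection to Riemannian gradient descent and proved exact recovery for
$$m\gtrsim\mu_0^2\kappa^6r^2s\log^2s.\tag{1.2}$$
Their experiments, and those of Budzinskiy [11], indicate that nonnegativity lowers the number of samples needed. None of the theorems above explains this, since none draws any benefit from the signs. In particular, all require at least $r(s+t-r)\ge rs$ samples. Soni et al. [12] obtained error bounds that improve when a factor is sparse, but these concern the global minimizer of a nonconvex problem and do not give exact recovery.

In this paper we prove a recovery theorem in which nonnegativity reduces the sampling complexity. Suppose that $m_*$ samples would let someone who *knows the column space* determine each nonnegative column, with stability constant $K$ (Definition 2.2). Let $\mu_1$ and $\mu_2$ be the incoherence parameters of the column and row spaces. Our algorithm does not know the column space, and by Theorem 3.1 it converges linearly to $A$ once
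$$m\ge m_*+CK^2\mu_2r\big(rt+\sqrt{\mu_1rst}\big)\log^2s.\tag{1.3}$$
This has three consequences.

* For every matrix covered by [1], the bound (1.2) is replaced by $\mu_0rs\log s+(\mu_0r^2t+(\mu_0r)^{3/2}\sqrt{st})\log^2s$. For wide matrices we also obtain the sharp leading constant (Corollary 3.1).
* For a class of wide separable matrices with $k$-sparse coefficients, $\mathcal O(ks\log s)$ samples suffice. This improves on [5, 6, 9] by a factor $r/k$ (Corollary 4.1).
* For a class of square coherent matrices, $\mathcal O(s^{7/4}\log s)$ samples suffice in place of $(1-o(1))s^2$ (Corollary 4.2).

The algorithm is not the one in [1]. For square matrices with $\mu_1=\mu_2$, the bound (1.3) improves (1.2) but not [9]. The gains over [9] occur for wide matrices or coherent column spaces.

Several ingredients come from earlier work. Gram matrices were used to approximate the column space of an unbalanced matrix in [13–15]. That nonnegativity can determine a vector from an underdetermined system is known from compressed sensing [16, 17]. Resampling, trimming and residual correction at decreasing scales follow [1, 7, 8, 18]. Reusing randomness after a random rounding is due to Saks and Zhou [19]; see also [20, 21]. Our contributions are a contraction that works with fewer than $r$ samples per column, and a verifiable tangent step that makes one finite sample sufficient at all scales.

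Section 2 presents the algorithm and analyzes the tangent step. Section 3 treats the re-initialization and proves the main theorem. Section 4 gives the examples and lower bounds, and Section 5 concludes.

## 2 The proposed algorithm

### 2.1 Mathematical preliminaries

Fix a nonnegative $A\in\mathbb R^{t\times s}$ of rank $r\ge1$, with $2\le t\le s$ and skinny SVD $A=U\Sigma V^T$. Let $\mathcal U$ be its column space, $P_\perp=I-UU^T$, and $Z=\{(i,j):A_{ij}=0\}$. The rows of $U$ and $V$ are $u_i^T$ and $v_j^T$. A subscript $j$ on a matrix denotes its $j$th column. The map $\pi_+$ takes positive parts entrywise, and $x_-=\pi_+(-x)$. Constants $C$ and those hidden in $\lesssim$ are absolute.

At a matrix with skinny SVD $\hat U\hat\Sigma\hat V^T$, the tangent space to the fixed rank manifold is $\{\hat UB_1^T+B_2\hat V^T\}$. At the zero matrix it is $\{0\}$. We write $T$ for the tangent space at $A$.

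**Definition 2.1.** $A$ is *$(\mu_1,\mu_2)$-incoherent* if, for all $i,j$,
$$\|u_i\|^2\le a:=\mu_1r/t,\qquad\|v_j\|^2\le b:=\mu_2r/s.$$
These are only upper bounds, and we always choose them so that $b\le a\le1$. The case $\mu_1=\mu_2=\mu_0$ is the assumption of [1].

As in [1, Theorem 3.1], each position belongs to $\Omega$ independently with probability $m/(st)$. Given $\beta\ge1$, $K\ge1$ and $p\in(0,1]$, put
$$\Lambda=\beta\log s,\quad\gamma=\min\{1,p+a\Lambda\},\quad\omega=r+\sqrt{as},\quad q=C_0K^2b\,\omega\Lambda,\quad n=\lceil(\beta+8)\log_2s\rceil,$$
where $C_0$ is a large absolute constant. Throughout Sections 2 and 3 we assume
$$p+4nq\le m/(st)\le1.\tag{2.1}$$
Since $b\ge1/s$, this implies
$$s\ge C_0,\qquad n\le s,\qquad K^2/q\le s/C_0,\qquad\gamma\ge a\ge1/s.\tag{2.2}$$

We extract from $\Omega$ independent Bernoulli sets $\Omega_0,\Omega_1,\dots,\Omega_{4n}$, where $\Omega_0$ has rate $p$ and the others have rate $q$. To do so, thin $\Omega$ to rate $1-(1-p)(1-q)^{4n}$, which (2.1) permits. Then give each remaining position a membership pattern drawn from the product law conditioned to be nonempty.

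Let $S_j=\{i:(i,j)\in\Omega_0\}$. The convex function
$$f_j(x)=\big(\gamma^{-1}\|(x-A_j)_{S_j}\|^2+\|x_-\|^2\big)^{1/2},\qquad x\in\mathbb R^t,$$
can be evaluated from the samples.

**Definition 2.2.** $\Omega_0$ is *$K$-stable* for $A$ if
$$\|x-A_j\|\le Kf_j(x)\qquad\text{for all }x\in\mathcal U\text{ and all }j.$$

By Hoffman's error bound [22], this holds for some finite $K$ exactly when each $A_j$ is the only nonnegative vector of $\mathcal U$ with the observed values on $S_j$. In (1.3), $m_*=pst$.

We call a probability *negligible* if it is at most $s^{-\beta-10}$. We use the matrix Bernstein and Chernoff inequalities in the following form.

**Lemma 2.1** ([23]). *(i) Let $B_k$ be independent centered matrices with dimensions at most $s^2$. Suppose that $\|B_k\|\le R$, and that $\|\sum\mathbb EB_kB_k^T\|$ and $\|\sum\mathbb EB_k^TB_k\|$ are at most $v$. Except with negligible probability,*
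$$\Big\|\sum B_k\Big\|^2\lesssim\Lambda v+\Lambda^2R^2.$$
*For dimensions at most $s$, vectorization gives the same bound in the Frobenius norm, with $R\ge\|B_k\|_F$ and $v=\sum\mathbb E\|B_k\|_F^2$.*

*(ii) Let $B_k$ be independent $d\times d$ matrices with $0\preceq B_k\preceq RI$ and $\sum\mathbb EB_k=vI$. For $\tau\ge6v$ and $0<\theta<1$,*
$$\mathbb P\Big(\Big\|\sum B_k\Big\|\ge\tau\Big)\le d\,2^{-\tau/R},\qquad\mathbb P\Big(\lambda_{\min}\Big(\sum B_k\Big)\le\theta v\Big)\le d\,e^{-(1-\theta+\theta\log\theta)v/R}.$$

By (ii), with probability at least $1-2sr2^{-10\Lambda}\ge1-s^{-\beta-2}$,
$$\max_j\Big\|\sum_{i\in S_j}u_iu_i^T\Big\|\le10\gamma,\qquad\max_i\Big\|\sum_{j:\,i\in S_j}v_jv_j^T\Big\|\le10\gamma.\tag{2.3}$$
(For $\gamma=1$ this is automatic.) We call $\Omega_0$ *good* if it is $K$-stable and satisfies (2.3).

### 2.2 The Riemannian method with estimated zeros

Each iteration takes a Gauss–Newton step on a tangent space, treating the small entries of the iterate as observed zeros. A residual test decides whether to accept the step. If the test fails, the iterate is re-initialized by Algorithm 3.1. Ties in all computations are broken by a fixed rule.

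**Algorithm 2.1** (Riemannian method with estimated zeros).

*Initialization:* Let $X_0=0$, and let $\varepsilon_0$ be the least integer power of $2$ with $\varepsilon_0\ge s^2\|P_\Omega A\|_F$ (return $0$ if $P_\Omega A=0$). Draw one shift $\zeta$ uniformly from $[0,1]$.

For $l=0,1,\dots$:

1. Obtain $\bar X_l$ from the SVD of $X_l$ by keeping the singular values above $s^3\varepsilon_l$. Let $T_l$ be the tangent space at $\bar X_l$.
2. Set $Z_l=\{(i,j):(X_l)_{ij}\le\varepsilon_l\}$.
3. Let $W_l$ minimize $R_l(W)=\|P_{\Omega\cup Z_l}W-P_\Omega A\|_F$ over $W\in T_l$ with $\|W-\bar X_l\|_F\le\varepsilon_l$.
4. If $R_l(W_l)\le\varepsilon_l/(4s^2)$, set $X_{l+1}=\pi_+(W_l)$. Otherwise let $X_{l+1}$ be the output of Algorithm 3.1 on $(X_l,\varepsilon_l)$.
5. Set $\varepsilon_{l+1}=\varepsilon_l/2$.

The analysis in [1] needs $P_\Omega$ to be injective on $T$, which is impossible when $|\Omega|<\dim T$. We replace this by injectivity of $P_{\Omega\cup Z}$.

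**Lemma 2.2.** *Condition on a good $\Omega_0$. Except with negligible probability,*
$$\|H\|_F\le s^2\|P_{\Omega\cup Z}H\|_F\qquad\text{for all }H\in T.\tag{2.4}$$

*Proof.* Put $|x|_j^2=\gamma^{-1}\|x_{S_j}\|^2+\sum_{i:A_{ij}=0}x_i^2$, so that $|x|_j\le\sqrt{2/\gamma}\,\|x\|$. For $h\in\mathcal U$ and small $\tau>0$ we have $f_j(A_j+\tau h)\le\tau|h|_j$, and hence $\|h\|\le K|h|_j$. Best approximation from $\mathcal U$ in $|\cdot|_j$ therefore defines a linear projection $\Pi_j$ onto $\mathcal U$, with $\|\Pi_jx\|\le K|x|_j$.

For $\Delta\in\mathbb R^{t\times r}$, let $\mathcal L\Delta$ be the matrix with columns $(I-\Pi_j)\Delta v_j$. By (2.3), $\sum_j|\Delta v_j|_j^2\le11\|\Delta\|_F^2$. Using also $a\le\gamma$, we get
$$\|\mathcal L\Delta\|_F\le5K\|\Delta\|_F,\qquad|(\mathcal L\Delta)_{ij}|\le\big(1+K\sqrt{2a/\gamma}\big)\|\Delta v_j\|\le3K\sqrt b\,\|\Delta\|_F.$$

Write $(\mathcal L\Delta)_{ij}=\langle\phi_{ij},\Delta\rangle$ and $\xi_{ij}=q^{-1}\mathbf 1_{(i,j)\in\Omega_1}-1$. Consider the operator
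$$\Phi\Delta=\big((q^{-1}P_{\Omega_1}-I)\mathcal L\Delta\big)V=\sum_{i,j}\xi_{ij}\langle\phi_{ij},\Delta\rangle\,e_iv_j^T.$$
Its summands have norm at most $3Kb/q$. Both variances are at most $25K^2b/q$, because $\sum\phi_{ij}\otimes\phi_{ij}=\mathcal L^*\mathcal L$ and $\sum(e_iv_j^T)\otimes(e_iv_j^T)=I$. By Lemma 2.1(i), $\|\Phi\|\le1/2$ except with negligible probability.

Now take $H\in T$, and set $\rho=\|P_{\Omega\cup Z}H\|_F$ and $\Delta=P_\perp HV$. The columns of $H-\Delta V^T$ lie in $\mathcal U$. Hence $H=\mathcal L\Delta+H'$, where $H'_j=\Pi_jH_j$ and $\|H'\|_F\le K\sqrt{2/\gamma}\,\rho$. Moreover,
$$\Delta=P_\perp(\mathcal L\Delta)V=P_\perp\big(q^{-1}P_{\Omega_1}(H-H')\,V-\Phi\Delta\big),$$
so $\|\Delta\|_F\le2q^{-1}(\rho+\|H'\|_F)$. Thus $\|H\|_F\lesssim K^2q^{-1}\gamma^{-1/2}\rho$, and (2.2) gives (2.4). $\square$

Call $\varepsilon\in2^{\mathbb Z}$ *critical* if some entry or singular value of $A$ lies in $[s^{-4}\varepsilon,s^4\varepsilon]$. The critical scales depend only on $A$. Their number is at most $(st+r)(8\log_2s+1)\le s^3$.

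**Theorem 2.1.** *Assume (2.4) and $\|X_l-A\|_F\le\varepsilon_l$.*

*(i) If the test in Step 4 is passed, then $\|X_{l+1}-A\|_F\le\varepsilon_l/2$.*

*(ii) If $\varepsilon_l$ is not critical, then the test is passed.*

*Proof.* Write $\varepsilon=\varepsilon_l$ and $\bar X_l=\hat U\hat\Sigma\hat V^T$.

(i) Since $P_\perp\hat U\hat\Sigma=P_\perp(X_l-A)\hat V$, we have $\|P_\perp\hat U\hat\Sigma\|_F\le\varepsilon$ and $\|P_\perp\hat U\|\le s^{-3}$. Likewise $\|(I-VV^T)\hat V\|\le s^{-3}$. It follows that $\|(I-P_T)\bar X_l\|_F\le s^{-3}\varepsilon$.

Every $H\in T_l$ equals $\hat U\hat U^TH+(I-\hat U\hat U^T)H\hat V\hat V^T$, so $\|(I-P_T)H\|_F\le2s^{-3}\|H\|_F$. Taking $H=W_l-\bar X_l$ gives $\|(I-P_T)W_l\|_F\le3s^{-3}\varepsilon$.

Since $Z\subseteq Z_l$, we have $\|P_{\Omega\cup Z}(W_l-A)\|_F\le R_l(W_l)$. Applying (2.4) to $P_TW_l-A$ yields
$$\|W_l-A\|_F\le s^2\Big(\frac{\varepsilon}{4s^2}+\frac{3\varepsilon}{s^3}\Big)+\frac{3\varepsilon}{s^3}\le\frac\varepsilon2.$$
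The map $\pi_+$ does not increase this error.

(ii) Let $A'$ be the truncation of $A$ to its $k$ singular values above $s^4\varepsilon$. Then $\|A-A'\|_F\le\sqrt r\,s^{-4}\varepsilon$, and $\bar X_l$ has rank $k$ by Weyl's inequality. Hence $\|\bar X_l-A'\|_F\le2\|X_l-A'\|_F\le4\varepsilon$. The identity
$$(I-P_{T_l})A'=(I-\hat U\hat U^T)(A'-\bar X_l)(A')^\dagger(A'-\bar X_l)(I-\hat V\hat V^T)$$
gives $\|(I-P_{T_l})A'\|_F\le16s^{-4}\varepsilon$, as in [1, Lemma 2.1].

On $Z_l$ the entries of $A$ are at most $2\varepsilon$. Since $\varepsilon$ is not critical, they are below $s^{-4}\varepsilon$. The matrix $P_{T_l}A$ is feasible in Step 3 because $P_{T_l}X_l=\bar X_l$. Therefore
$$R_l(W_l)\le\|(I-P_{T_l})A\|_F+\|P_{Z_l}A\|_F\le(16+\sqrt r+s)s^{-4}\varepsilon\le\frac{\varepsilon}{4s^2}.\qquad\square$$

## 3 The re-initialization and sampling complexity

It remains to halve the error at the critical scales. The next algorithm first rounds the iterate, which erases its dependence on the samples. It then alternates between estimating the column space and fitting nonnegative columns.

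**Algorithm 3.1** (Re-initialization by rounding, trimming and nonnegative fitting).

Given $(X,\varepsilon)$, set $h=s^{\beta+6}\varepsilon$ and $c=sh$. Replace each $X_{ij}$ by $h\lfloor X_{ij}/h+\zeta\rfloor$.

For $k=0,\dots,n-1$:

1. Set $\lambda=c/(360K\sqrt b)$ and $Y^{(i)}=X+q^{-1}P_{\Omega_{4k+i}}(A-X)$ for $i=1,\dots,4$.
2. Let $M$ be the symmetric part of $Y^{(1)}Y^{(2)T}$. Let the diagonal matrix $\Theta$ hold its eigenvalues that are at least $\lambda^2$, with orthonormal eigenvectors $\hat U$. Set $Q=\hat U\Theta^{-1/2}$.
3. Obtain $W$ from $W'=Y^{(3)T}Q$ by zeroing the rows of norm above $40\omega\sqrt b$. Set $L=Y^{(4)}W$.
4. For each $j$, let $\hat y_j$ minimize $f_j(Ly)$ over $\|y\|\le4\sqrt b$. Replace $X_j$ by $\pi_+(L\hat y_j)$, which is $0$ if $Q$ has no columns.
5. Replace $c$ by $c/2$.

*Output:* $X$.

Let $\mathcal D$ consist of the diagonal matrices $I$, $a^{-1/2}e_ie_i^T$ for $i\le t$, and $(10\gamma)^{-1/2}\operatorname{diag}(\mathbf 1_{S_j})$ for $j\le s$. For a vector or matrix $B$ with $t$ rows, put $\|B\|_{\mathcal D}=\max_{D\in\mathcal D}\|DB\|_F$. Under (2.3),
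$$\|x\|_{\mathcal D}=\|x\|\ \text{ for }x\in\mathcal U,\qquad|f_j(x)-f_j(x')|\le4\|x-x'\|_{\mathcal D}\ \text{ for }x,x'\in\mathbb R^t.\tag{3.1}$$
Also $\|By\|_{\mathcal D}\le\|B\|_{\mathcal D}\|y\|$, and (2.2) gives $\|x\|_{\mathcal D}\le s\|x\|_\infty$.

The next three lemmas concern one round. We condition on a good $\Omega_0$ and on an input $X$ that is independent of the four sets used in the round. We assume that $E=A-X$ satisfies
$$\max_j\|E_j\|_{\mathcal D}\le c.\tag{3.2}$$
In particular, $\|E_j\|\le c$ and $|E_{ij}|\le\sqrt a\,c$.

The matrices $N^{(i)}=Y^{(i)}-A$ are independent copies of a matrix $N$ with independent centered entries satisfying $|N_{ij}|\le|E_{ij}|/q$ and $\mathbb EN_{ij}^2\le E_{ij}^2/q$. Put $\eta=\Lambda/q$ and $\delta=360^2/C_0$. Since $bs\ge1$ and $as\le\omega^2$,
$$\eta c^2=\delta\lambda^2/\omega,\qquad\eta b\le\delta/\omega,\qquad\eta a\le\delta\omega.\tag{3.3}$$
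We can make $\delta$ as small as needed by increasing $C_0$. For fixed $B$ and $B'$, Lemma 2.1(i) gives, except with negligible probability,
$$\|BNB'\|_F^2\lesssim\eta\sum_{i,j}g_{ij}+\eta^2\max_{i,j}g_{ij},\qquad g_{ij}=E_{ij}^2\|Be_i\|^2\|e_j^TB'\|^2.\tag{3.4}$$

The three proofs together discard at most $5s$ negligible events. Their conclusions therefore hold jointly with probability at least $1-s^{-\beta-8}$. Write $F=U\Sigma$ and $G=FF^T=AA^T$.

**Lemma 3.1.** *The matrices in Step 2 satisfy*
$$\tfrac12(G-\lambda^2I)\preceq M\preceq\tfrac12(3G+\lambda^2I),\tag{3.5}$$
$$\|Q\|\le1/\lambda,\qquad\|F^TQ\|\le\sqrt3,\qquad\|P_\perp Q\|_F\le1/\lambda.$$

*Proof.* Let $\bar N=\frac12(N^{(1)}+N^{(2)})V$, and let $\Gamma$ be the symmetric part of $N^{(1)}N^{(2)T}$. Then
$$M=G+F\bar N^T+\bar NF^T+\Gamma.$$
By (3.3) and (3.4), $\|NV\|_F^2\lesssim\eta c^2r+\eta^2c^2ab\lesssim\delta\lambda^2$. Thus
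$$\|N^{(i)}V\|_F\le\lambda/10,\qquad i=1,2,3.\tag{3.6}$$

We next bound $\Gamma$. The variable $\|N_j\|^2$ has mean at most $c^2/q$ and is a sum of independent terms in $[0,ac^2/q^2]$. By Lemma 2.1(ii), except with negligible probability,
$$\|N_j\|^2\le R:=20(1+\eta a)c^2/q.$$
By (3.3), $\Lambda R\le40\delta\lambda^2$. We may therefore replace each column of $N^{(1)}$ and $N^{(2)}$ by its truncation $\tilde N_j=N_j\mathbf 1_{\|N_j\|^2\le R}$. As $\mathbb EN_j=0$, Cauchy–Schwarz gives $\|\mathbb E\tilde N_j\|^2\le c^2/(qs)$.

The matrices $B_j=\tilde N_j^{(1)}\tilde N_j^{(2)T}$ are independent, with $\|B_j\|_F\le R$ and $\|\sum_j\mathbb EB_j\|_F\le c^2/q$. Since $\mathbb EN_jN_j^T\preceq(ac^2/q)I$ and $\mathbb E\|U^TN_j\|^2\le ac^2/q$, each of
$$\|\mathbb EB_jB_j^T\|,\quad\|\mathbb EB_j^TB_j\|,\quad\mathbb E\|B_jU\|_F^2,\quad\mathbb E\|B_j^TU\|_F^2$$
is at most $ac^4/q^2$. After centering, Lemma 2.1(i) yields
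$$\|\Gamma\|+\|\Gamma U\|_F\lesssim\sqrt{\Lambda as}\,c^2/q+\Lambda R+c^2/q\lesssim\delta\lambda^2.$$
So both norms are at most $\lambda^2/4$. Consequently,
$$|x^T(M-G)x|\le\tfrac15\lambda\|x\|\|F^Tx\|+\tfrac14\lambda^2\|x\|^2\le\tfrac12\big(x^TGx+\lambda^2\|x\|^2\big),$$
which is (3.5).

By construction, $\|Q\|\le1/\lambda$ and $Q^TMQ=I$. Then $G\preceq2M+\lambda^2I$ gives $Q^TGQ\preceq3I$. Finally, $Q=MQ\Theta^{-1}$ and $P_\perp F=0$, so
$$\lambda^2\|P_\perp Q\|_F\le\|\bar NF^TQ\|_F+\|\Gamma UU^TQ\|_F+\|\Gamma P_\perp Q\|_F\le\frac{\sqrt3\lambda}{10}+\frac\lambda4+\frac{\lambda^2}4\|P_\perp Q\|_F.$$
This proves the last bound. $\square$

**Lemma 3.2.** *We have $\|L-AW\|_{\mathcal D}\le\lambda$. For every $j$ there is a vector $y_j$ with*
$$\|y_j\|\le4\sqrt b,\qquad\|AWy_j-A_j\|\le36\lambda\sqrt b.$$

*Proof.* Condition on $Q$. From $\|e_i^TQ\|\le\sqrt a/\lambda+\|e_i^TP_\perp Q\|$ and Lemma 3.1, we obtain $\sum_iE_{ij}^2\|e_i^TQ\|^2\le4ac^2/\lambda^2$ for every $j$. Hence (3.4) gives
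$$\|Q^TN^{(3)}\|_F^2\lesssim(\eta as+\eta^2a)c^2/\lambda^2\lesssim\delta\omega.$$
Since $W'=VF^TQ+N^{(3)T}Q$ and $\|F^TQ\|_F^2\le3r\le3\omega$, we get $\|W'\|_F^2\le4\omega$.

The norms of the trimmed rows thus sum to at most $4\omega/(40\omega\sqrt b)$, so $\|V^T(W'-W)\|\le1/10$. Put $J=V^TW$. Together with (3.6), this shows
$$\|J-F^TQ\|\le1/5,\qquad\|J\|\le2.\tag{3.7}$$

Now condition on $W$. We have $L-AW=N^{(4)}W$, and for every $D\in\mathcal D$, (3.2)–(3.4) give
$$\|DN^{(4)}W\|_F^2\lesssim\eta c^2\omega+\eta^2c^2\omega^2b\lesssim\delta\lambda^2.$$
This proves the first assertion.

For the second, let $I_0=\{i:\sigma_i(A)\ge4\lambda\}$. Take $x\in\mathbb R^r$ supported on $I_0$ and set $z=U\Sigma^{-1}x$, so that $F^Tz=x$ and $\|z\|\le\|x\|/(4\lambda)$. Let $P=\hat U\hat U^T$. By (3.5), $M\succeq-\frac12\lambda^2I$ and
$$PMP\preceq M+\tfrac12\lambda^2I\preceq\tfrac32G+\lambda^2I,\qquad(I-P)G(I-P)\preceq3\lambda^2I.$$
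Therefore
$$\|x\|^2=z^TPFx+z^T(I-P)Fx\le(z^TPMPz)^{1/2}\|Q^TFx\|+\sqrt3\lambda\|z\|\|x\|\le\tfrac54\|x\|\|Q^TFx\|+\tfrac{\sqrt3}4\|x\|^2.$$
Thus $\|Q^TFx\|\ge0.45\|x\|$, and (3.7) gives $\|J^Tx\|\ge\|x\|/4$.

It follows that there is $y_j$ with $\|y_j\|\le4\|v_j\|$ such that $Jy_j-v_j$ vanishes on $I_0$. (Take $y_j=0$ if $I_0$ is empty.) Then
$$\|AWy_j-A_j\|=\|\Sigma(Jy_j-v_j)\|\le4\lambda(8+1)\sqrt b.\qquad\square$$

**Lemma 3.3.** *After Step 4, (3.2) holds with $c/2$ in place of $c$.*

*Proof.* Lemma 3.2 and (3.1) give $\|Ly_j-A_j\|_{\mathcal D}\le40\lambda\sqrt b$. Since $f_j(A_j)=0$,
$$f_j(L\hat y_j)\le f_j(Ly_j)\le160\lambda\sqrt b.$$
The vector $x=AW\hat y_j$ lies in $\mathcal U$ and satisfies $\|L\hat y_j-x\|_{\mathcal D}\le4\lambda\sqrt b$. Hence $f_j(x)\le176\lambda\sqrt b$. By $K$-stability,
$$\|L\hat y_j-A_j\|_{\mathcal D}\le(176K+4)\lambda\sqrt b\le c/2.$$
Applying $\pi_+$ does not increase the error in any coordinate. $\square$

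We can now prove the main result.

**Theorem 3.1.** *Let $A\in\mathbb R^{t\times s}$, $2\le t\le s$, be nonnegative, of rank $r$ and $(\mu_1,\mu_2)$-incoherent. Let $\beta\ge1$ and $K\ge1$. Suppose that a Bernoulli set of rate $p$ is $K$-stable for $A$ with probability at least $1-\alpha$. If $\Omega$ follows the Bernoulli model with*
$$m\ge pst+C\beta^2K^2\mu_2r\big(rt+\sqrt{\mu_1rst}\big)\log^2s,\tag{3.8}$$
*then, with probability at least $1-\alpha-s^{-\beta}$, the nonnegative iterates of Algorithm 2.1 satisfy*
$$\|X_l-A\|_F\le2^{1-l}s^2\|A\|_F\qquad\text{for all }l\ge0.$$

*Proof.* Since $qst=C_0K^2\mu_2r(rt+\sqrt{\mu_1rst})\Lambda$ and $n\lesssim\Lambda$, condition (3.8) implies (2.1). Consider three events.

(a) $\Omega_0$ is good and (2.4) holds. This fails with probability at most $\alpha+2s^{-\beta-2}$.

(b) For every critical $\varepsilon$, with $h=s^{\beta+6}\varepsilon$, all numbers $A_{ij}/h+\zeta$ are farther than $s^{-\beta-6}$ from the integers. This fails with probability at most $s^3\cdot s^2\cdot2s^{-\beta-6}=2s^{-\beta-1}$.

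(c) For every critical $\varepsilon$, Algorithm 3.1 on the input $(A,\varepsilon)$ returns a matrix within $\varepsilon/2$ of $A$ in the Frobenius norm.

To estimate the probability of (c), fix $\varepsilon$, $\zeta$ and a good $\Omega_0$. Rounding changes each entry of $A$ by at most $h$, so (3.2) holds initially with $c=sh$. The input of each round depends only on $\zeta$, $\Omega_0$ and the sets of earlier rounds. Lemma 3.3 therefore applies $n$ times, and the final error is at most
$$\sqrt s\,2^{-n}s^{\beta+7}\varepsilon\le\varepsilon/2.$$
Given a good $\Omega_0$, event (c) thus fails with probability at most $s^3ns^{-\beta-8}\le s^{-\beta-4}$.

So (a)–(c) hold together with probability at least $1-\alpha-s^{-\beta}$. On this event we show by induction that $\|X_l-A\|_F\le\varepsilon_l$. For $l=0$, apply (2.4) to $A\in T$ and note that $P_{\Omega\cup Z}A=P_\Omega A$.

Suppose the bound holds for $l$. If the test in Step 4 is passed, Theorem 2.1(i) gives the bound for $l+1$. Otherwise $\varepsilon_l$ is critical, by Theorem 2.1(ii). By (b), $X_l$ and $A$ are then rounded to the same matrix. Algorithm 3.1 thus has the same output on $(X_l,\varepsilon_l)$ as on $(A,\varepsilon_l)$, and (c) gives the bound for $l+1$.

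Finally, $\varepsilon_0\le2s^2\|A\|_F$. $\square$

The stability hypothesis excludes none of the matrices considered in [1].

**Corollary 3.1.** *Let $A$ be any nonnegative $\mu_0$-incoherent matrix of rank $r$.*

*(i) The conclusion of Theorem 3.1 holds with probability at least $1-2s^{-\beta}$ if*
$$m\ge20\beta\mu_0rs\log s+C\beta^2\big(\mu_0r^2t+(\mu_0r)^{3/2}\sqrt{st}\big)\log^2s.$$

*(ii) Fix $\epsilon>0$. If $s/(\mu_0rt\log^2s)\to\infty$, it holds with probability tending to one for*
$$m\ge(1+\epsilon)\mu_0rs\log(rs).$$

*Proof.* If $\sum_{i\in S_j}u_iu_i^T\succeq\theta pI$ for all $j$, then $\Omega_0$ is $K$-stable whenever $K^2\ge\gamma/(\theta p)$. By Lemma 2.1(ii), this event fails with probability at most $rs\,e^{-(1-\theta+\theta\log\theta)p/a}$.

For (i), take $p=20a\Lambda$, $\theta=1/2$ and $K=2$.

For (ii), take $\beta=1$ and $p=(1+\epsilon/2)a\log(rs)$. Fix $\theta$ so small that $(1+\epsilon/2)(1-\theta+\theta\log\theta)>1$, and let $K^2=2/\theta$. Then $\alpha\to0$, and the second term of (3.8) is $o(\mu_0rs\log s)$. $\square$

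**Remark 3.1.** The algorithm uses the samples and the parameters $m,r,a,b,p,K,\beta$. It is not given $\mathcal U$ or $Z$. An iteration requires one SVD, one least squares problem on a ball, at most $n$ eigendecompositions, and at most $ns$ convex programs in at most $t$ variables. We treat these standard computations as exact, as [1] does for the SVD, and have not optimized their cost.

## 4 Examples and lower bounds

We first record a barrier for guarantees that do not use the zeros of $A$.

**Proposition 4.1.** *Fix $U$. Let $\pi$ be the probability that, for every $j$, the vectors $\{u_i:(i,j)\in\Omega\}$ span $\mathbb R^r$. Then $\pi\le m/(rs)$. For any measurable, possibly randomized algorithm and almost every $H\in\mathbb R^{r\times s}$, the probability of recovering $UH$ is at most $\pi$.*

*Proof.* Spanning requires $|\Omega|\ge rs$, so the first claim is Markov's inequality. Now fix the algorithm's randomness and an $\Omega$ for which spanning fails. There is $H_0\ne0$ with $P_\Omega(UH_0)=0$. Each line parallel to $H_0$ contains at most one recovered $H$, so these $H$ form a null set. Fubini's theorem finishes the proof. $\square$

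Consider a guarantee stated in terms of rank, incoherence and condition number, such as those of [1, 4–9]. After the last two parameters are doubled, it covers an open set of matrices $UH$ around $A$. It is therefore subject to Proposition 4.1.

The proposition also shows that the constant in Corollary 3.1(ii) is sharp. Let $\mu_0\ge2$, let $1/a$ be an integer, and suppose $a\log s\to0$. Take as columns of $U$ the normalized indicators of $r$ disjoint sets of size $1/a$. Let $H_0$ have the columns $e_1,\dots,e_r$ repeated cyclically. The positive matrices $H$ near $H_0$ form an open set on which $UH$ is nonnegative and $\mu_0$-incoherent. For $m=(1-\epsilon)\mu_0rs\log(rs)$,
$$\pi\le\exp\big(-rs(1-m/(st))^{1/a}\big)=\exp\big(-(rs)^{\epsilon-o(1)}\big)\to0.$$

The following two classes pass the barrier because of their zeros.

### 4.1 Separable matrices with sparse coefficients

A nonnegative factorization $A=BH$ is separable if $B$ contains the identity as a submatrix, up to scaling [24]. We draw the other entries of $B$ uniformly from $[0,1]$, as in the experiments of [1].

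**Corollary 4.1.** *Let $1\le k\le r$, $1\le\nu\le t/(2r)$ and $t\ge C(r+k\Lambda)$. Let the rows of $B\in\mathbb R^{t\times r}$ be, in any order, those of $\nu$ copies of $I_r$ and $t-\nu r$ independent uniform vectors in $[0,1]^r$. Let $H\in\mathbb R^{r\times s}$ be any nonnegative matrix of rank $r$ with at most $k$ nonzeros per column and $\mu_2$-incoherent row space. If*
$$s\ge\frac{\mu_2^2r^5t^3\Lambda^2}{k^4\nu^2}\qquad\text{and}\qquad m\ge C\beta ks\log s,$$
*then Algorithm 2.1, with suitable parameters, converges linearly to $A=BH$ with probability at least $1-2s^{-\beta}$ over $B$ and the sampling.*

*Proof.* We use the following restricted isometry bound [25, Theorem 9.2]. Let $\Psi$ be a $d\times d'$ matrix with independent centered entries of variance one, bounded by $\sqrt3$. If $k'\le d'$ and $d\ge C(k'\log(ed'/k')+\Lambda)$, then, except with negligible probability,
$$\tfrac12\|z\|\le d^{-1/2}\|\Psi z\|\le2\|z\|\qquad\text{for all $k'$-sparse }z.\tag{4.1}$$

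Write a random row of $B$ as $w=(\mathbf 1+g)/2$, and draw an independent sign $\chi$ for it. The rows $\chi(1,\sqrt3g)$ form such a matrix $\Psi$, with $d'=r+1$. For $x\in\mathbb R^r$ put $z=(\mathbf 1^Tx,\,x/\sqrt3)$. The entry of $\Psi z$ corresponding to $w$ is $2\chi w^Tx$. Taking $k'=r+1$ in (4.1) gives
$$t\|x\|^2/96\le\|Bx\|^2\le3t\|z\|^2.\tag{4.2}$$
The rows of $B$ have squared norm at most $r$, so we may take $\mu_1=96$.

Let $p=C_1k\Lambda/t$, with $C_1$ large. Except with negligible probability, $S_j$ contains $d\ge pt/4$ random rows of $B$. Except with a further negligible probability, the corresponding submatrix $\Psi'$ satisfies (4.1) with $k'=\min\{1600k,r+1\}$.

Split $z$ into blocks of size $1600k$ in order of decreasing magnitude. The norms of all blocks but the first sum to at most $\|z\|_1/(40\sqrt k)$. Hence
$$\|z\|\le2d^{-1/2}\|\Psi'z\|+\|z\|_1/(8\sqrt k).\tag{4.3}$$

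Take $Bx'\in\mathcal U$, and put $x=x'-H_j$ and $f=f_j(Bx')$. Then $\|\Psi'z\|\le2\sqrt\gamma f$, and the identity rows give $\|x'_-\|\le f/\sqrt\nu$. Since $x=x'$ off the support of $H_j$,
$$\|x\|_1=\mathbf 1^Tx+2\|x_-\|_1\le|\mathbf 1^Tx|+2\sqrt k\|x\|+2\sqrt r\|x'_-\|.$$
Thus $\|z\|_1\le4\sqrt k\|z\|+2\sqrt{r/\nu}\,f$. Substituting in (4.3) and using (4.2), we obtain
$$\|Bx'-A_j\|^2\lesssim\Big(\frac\gamma p+\frac{rt}{k\nu}\Big)f^2\lesssim\frac{rt}{k\nu}f^2.$$

A union bound over $j$ shows that, with probability at least $1-s^{-\beta}$, (4.2) holds and $\Omega_0$ is $K$-stable with $K^2=Crt/(k\nu)$.

The assumption on $s$ gives $b\le a$ and $rt\le\sqrt{rst}$. The second term of (3.8) is therefore at most a constant times
$$\mu_2r^{5/2}t^{3/2}\sqrt s\,\Lambda^2/(k\nu)\le ks\Lambda.$$
Apply Theorem 3.1 conditionally on $B$ and average over $B$. $\square$

For example, let $k$ and $\mu_2$ be bounded, $\nu=1$, $t$ a large constant multiple of $r$, and $s=r^9$. Then $\mathcal O(s\log s)$ samples suffice, whereas the rank $r$ manifold has dimension at least $s^{10/9}$.

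**Remark 4.1.** Adding the constraint $X\ge0$ to nuclear norm minimization does not achieve this. Take $H=[I_r\ \cdots\ I_r]$. By (4.2), $\|A\|_*^2\ge rst/96$. The nonnegative feasible matrix $P_\Omega A$ satisfies $\|P_\Omega A\|_*^2\le t|\Omega|$. So $A$ is not a minimizer whenever $|\Omega|<rs/96$.

**Remark 4.2.** In this regime $A$ need not be the only nonnegative completion of rank at most $r$. Suppose every column has at most $(r+1)/2$ samples. Interpolate the observed values $\sqrt{A_{ij}}$ by a polynomial in $i$, and square it. The resulting columns are nonnegative polynomials of degree less than $r$, so they form such a completion. The algorithm finds $A$ because $A$ is independent of $\Omega$. Cao, Liang and Valiant [15] make the analogous point for subspace estimation.

### 4.2 Square coherent matrices

**Corollary 4.2.** *Let $t=s$ be divisible by $4$, and read the indices $i=1,\dots,4$ cyclically. Let $B\in\mathbb R^{s\times4}$ contain each row $\sqrt s\,e_i^T$ once and each row $(e_i+e_{i+1})^T$ exactly $s/4-1$ times. Let $H\in\mathbb R^{4\times s}$ be nonnegative of rank $4$, with $\mu_2$-incoherent row space and each column supported on some pair $\{i,i+1\}$. If*
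$$m\ge C\beta\sqrt{\mu_2}\,s^{7/4}\log s,$$
*then Algorithm 2.1, with suitable parameters, converges linearly to $A=BH$ with probability at least $1-2s^{-\beta}$. In contrast, the probability $\pi$ of Proposition 4.1 tends to zero whenever $m/s^2$ stays bounded away from $1$.*

*Proof.* Take $a=1$, so that $\gamma=1$, and $p=\sqrt{\mu_2}\,s^{-1/4}\Lambda$. Since $m\le s^2$, $s$ is large. By Chernoff's inequality, with probability at least $1-s^{-\beta}$ every $S_j$ contains at least $ps/10$ rows of each of the four repeated types.

Let $B_0$ be the $4\times4$ matrix of these types. Its kernel is spanned by $w=(1,-1,1,-1)^T$, and its nonzero singular values are $2,\sqrt2,\sqrt2$. For $x'\in\mathbb R^4$, put $f=f_j(Bx')$ and write $x'-H_j=\tau w+y$ with $y\perp w$. Then
$$\|y\|\le\|B_0y\|\le\sqrt{10/(ps)}\,f,\qquad\|x'_-\|\le f/\sqrt s.$$

The column $H_j$ vanishes at two adjacent coordinates, where $w$ has opposite signs. At one of them $x'_i=-|\tau|+y_i$, so $|\tau|\le\|y\|+\|x'_-\|$. As $\|B\|^2\le2s$, we obtain $K$-stability with $K^2=C/p$. Both terms of (3.8) are then $\mathcal O(\sqrt{\mu_2}\,s^{7/4}\Lambda)$.

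Finally, the nonzero vector $Bw\in\mathcal U$ is supported on four rows, and spanning requires a sample among them in every column. Hence $\pi\le(1-(1-m/s^2)^4)^s$. $\square$

## 5 Conclusions

A nonnegative low rank matrix can be completed from the samples needed to determine its columns stably within the true column space, plus an explicit term that does not involve the condition number. This improves the sampling complexity of Song and Ng for every matrix they consider. For the classes of Section 4 it also improves the optimal incoherence-based bound by a polynomial factor, and it can go below the degrees of freedom. It remains open whether the second term of (3.8) can be made linear in $r$, and whether the simpler projected iteration of [1] achieves a comparable saving.
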